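\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[The price of moment ambiguity]
{A dimension-free price of moment ambiguity for shortfall risk
with independent bounded or Gaussian factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper bounds the extra capital that moment ambiguity costs in the
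shortfall risk portfolio model. Assume that the returns are polynomials of
degree at most $q$ in $p$ factors, with standard deviations at most $\sigma$,
that the loss is convex and piecewise linear with positive slopes, and that
the factor moments are known up to an even order $d\ge 2q$.
If the true factors form independent groups with compact supports, the robust
optimal value exceeds the true one by $O(q^4K^7\sigma/d)$. Here $K$ depends
only on $q$ and the laws of the single groups, and the implied constant only
on the loss. The numbers of factors and assets do not enter.
For Gaussian factors and $d\ge 300q(1+\log q)^2$, the excess is $O(q\sigma/d)$.
Both bounds already hold for the lowest order Moment-SOS relaxation.
A lower bound of order $q\sigma/d$ shows that the Gaussian estimate is sharp.
It also shows that, as $p$ grows, the rate $1/d$ is optimal for i.i.d.\ factors
with any nondegenerate compactly supported law.
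Examples show that there is no such rate if independence is dropped, or if
moments of returns replace moments of factors.
\end{abstract}

\maketitle

\section{Introduction}

The shortfall risk of F\"ollmer and Schied \cite{FS} is the least amount of
cash that brings the expected loss of a position below a given level.
It depends on a distribution that is rarely known. Distributionally robust
optimization (DRO) replaces this distribution by an ambiguity set, which is
often described by moments \cite{DY,KSW,NYZZ}. The resulting decision is safe
for every distribution in the set, but it requires more capital.
We study how much more.

Let $\xi\in\re^p$ be a vector of factors. Let the returns
$r=(r_1,\ldots,r_n)^\top$ of $n$ assets be polynomials in $\xi$ of degree at
most $q$, and let $X=\{x\in\re^n:x\ge0,\ x_1+\cdots+x_n=1\}$.
The loss function is
\[
l(Z)=\max_{1\le j\le m}\{a_jZ+b_j\},\qquad 0\le a_1<\cdots<a_m,
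\]
where no piece is redundant. Yang, Yang and Zhong \cite{YYZ} proposed the model
\begin{equation}\label{eq:dro}
\left\{\begin{array}{rl}
t_{\rm dro}(\lambda)=\inf\limits_{(t,x)} & t\\
\st & \sup\limits_{\mu\in\mc M}\E_\mu[l(-x^\top r(\xi)-t)]\le\lambda,\\
& x\in X,\ t\in\re.
\end{array}\right.
\end{equation}
The set $\mc M$ consists of the probability measures on $S\subseteq\re^p$ whose
vector of moments up to order $d$ lies in a given set $\mc B$.
We write $\nu$ for the true law of $\xi$, and $t_\nu(\lambda)$ for the value
of \eqref{eq:dro} when $\mc M=\{\nu\}$.

In \cite{YYZ}, the problem \eqref{eq:dro} is solved by Moment-SOS relaxations,
whose convergence is studied for fixed $d$. The experiments there favor
\eqref{eq:dro} over a model that constrains the moments of the returns.
The size of the \emph{ambiguity gap} $t_{\rm dro}-t_\nu$ is not addressed.
The relaxations have matrices of size at least $\binom{p+d/2}{d/2}$.
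With many factors, the model is therefore useful only if a small gap can be
reached with a moment order and a relaxation order that do not grow with $p$.

Classical approximation theory does not give this. Jackson's theorem, applied
to the return as a single variable, bounds the gap by $O(q/d)$ times the
\emph{range} of the return. The range can be of order $p^{q/2}$ standard
deviations. Moreover, as $p\to\infty$, a cubic return can converge to a law
that is not determined by its moments \cite{Berg}. Indeterminate laws are known
to limit moment-based decisions \cite{CRZ}.

The closest dimension-free results concern threshold probabilities
$\Pr(h\ge0)$ of polynomials $h$. Bounded independence approximately determines
them for degree one \cite{DGJSV}, for degree two \cite{DKN}, and for Gaussian
polynomials of any fixed degree \cite{Kane}. The last result is extended to
moment matching in \cite{STW}. The recent paper \cite{PTF} reaches error
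$\varepsilon$ in the Gaussian case with order $\widetilde O(q^2/\varepsilon^2)$.
For probabilities the rate $d^{-1/2}$ cannot be improved, since Gauss--Hermite
quadrature has atoms of that size. So integrating such bounds over the threshold
gives at best $d^{-1/2}$ for expected losses. The dimension-free $L^2$
approximation of Lipschitz functions in \cite{SLC} has the same rate.
To our knowledge, a dimension-free rate $1/d$ for polynomial returns was not
known, even for Gaussian factors and without asking for an SOS certificate.

\subsection*{Contribution}
Suppose that $d\ge2q$ is even, $\supp\nu\subseteq S$, $\mc B$ consists of the
true moment vector, $a_1>0$, and each return has standard deviation at most
$\sigma$. Below, $C$ and $c$ are absolute constants.
\begin{itemize}
\item
If the factors form independent groups with compact supports, then
\[
0\le t_{\rm dro}-t_\nu\le C\,\frac{a_m}{a_1}\,\frac{q^4K^7\sigma}{d}.
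\]
The number $K$ is defined by the single groups in Assumption~\ref{ass:ind}.
No density is required. Only the true law is assumed to have independent
groups, and the other measures in $\mc M$ are arbitrary.

\item
If $\nu$ is Gaussian and $d\ge300q(1+\log q)^2$, then $q^4K^7$ can be replaced
by $q$. In both cases the bound holds for the lowest order relaxation, and it is
stable under relative errors in the moment matrix (Theorem~\ref{thm:main}).

\item
The gap can be as large as $cq\sigma/d$. This happens for one Gaussian factor,
and for sufficiently many i.i.d.\ factors with any nondegenerate compactly
supported law (Theorem~\ref{thm:lower}). With return moments, or with dependent
bounded factors, there is no dimension-free bound that tends to zero
(Examples~\ref{ex:return} and \ref{ex:dep}).
\end{itemize}

The proof bounds the gap by the error of approximating resolvents of the return
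by polynomials. That error is governed by a commutator, whose leading term is
concentrated near the kinks of the loss. A weighted small ball inequality then
gives the rate.

Section~\ref{sc:pre} fixes the notation and assumptions.
Section~\ref{sc:trans} transforms the gap into a commutator estimate, which is
proved in Section~\ref{sc:bounds}. Lower bounds and examples are in
Section~\ref{sc:ex}, and Section~\ref{sc:con} concludes.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
The symbols $\re[\xi]_k$ and $\cpx[\xi]_k$ denote real and complex polynomials
of degree at most $k$. We write $\iota=\sqrt{-1}$ and $u_+=\max\{u,0\}$.
The expectation $\E$, the standard deviation $\sd$ and the $L^2$ norm
$\|\cdot\|$ refer to $\nu$. For vectors and tensors, $|\cdot|$ is the Euclidean
norm. The letters $C,c$ stand for positive absolute constants, which may change
from line to line. Until Section~\ref{sc:ex}, $q\ge1$, $d\ge2q$ is even, and
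\[
D=d/2-q,\qquad L=1+\log q .
\]

\subsection{The lowest order relaxation}
Let $\Sigma_d\subseteq\re[\xi]_d$ be the cone of sums of squares (SOS).
A vector $y=(y_\alpha)_{|\alpha|\le d}$ acts on polynomials by
$\langle\xi^\alpha,y\rangle=y_\alpha$. Its moment matrix $M[y]$ represents the
form $(u,v)\mapsto\langle uv,y\rangle$ on $\re[\xi]_{d/2}$. The moment vector
of $\nu$ is $y^\nu$. We assume $y_0=1$ for all $y\in\mc B$, and consider
\begin{equation}\label{eq:sos}
\left\{\begin{array}{rl}
t_{\rm sos}(\lambda)=\inf\limits_{(t,x,w)} & t\\
\st & x\in X,\quad \langle w,y\rangle\le\lambda\ \ (\forall y\in\mc B),\\
& w-a_j(-x^\top r-t)-b_j\in\Sigma_d\ \ (1\le j\le m).
\end{array}\right.
\end{equation}
A feasible $w$ majorizes the loss, so $t_{\rm dro}\le t_{\rm sos}$.
After the substitution $w\mapsto\lambda-w$, this is the SOS approximation of
order $d/2$ in \cite{YYZ}, without the multipliers for the constraints of $S$.
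Hence every SOS approximation in that hierarchy has its value between
$t_{\rm dro}$ and $t_{\rm sos}$.

\subsection{Factor distributions}
We work under one of the following two assumptions.

\begin{assumption}\label{ass:ind}
Under $\nu$, the factors split into independent groups. The $i$th group has
law $\nu_i$ with compact support $S_i$. The number $K\ge1$ satisfies
\begin{equation}\label{eq:K}
\max_{S_i}u-\min_{S_i}u\le K\sd(u)
\end{equation}
for every $i$ and every real polynomial $u$ of degree at most $q$ in the
$i$th group.
\end{assumption}

Every compactly supported $\nu_i$ satisfies \eqref{eq:K} for some $K$, because
the two sides are seminorms with the same kernel on a finite dimensional space.
For a random sign, $K=2$. Suppose $\nu_i$ is supported on an interval, with
density at least $\vartheta$ times the uniform density. Expanding in Legendre
polynomials shows that $K=2(q+1)/\sqrt\vartheta$ works. This covers the
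truncated normal factors used in \cite{YYZ}.

\begin{assumption}\label{ass:gauss}
The law $\nu$ is Gaussian and $d\ge300qL^2$.
\end{assumption}

In both cases polynomials are dense in $L^2(\nu)$. The \emph{level} $j$ is the
orthogonal complement of $\cpx[\xi]_{j-1}$ in $\cpx[\xi]_j$, taken in
$L^2(\nu)$. Let $N$ be the operator that multiplies level $j$ by $j$.
Multiplication by a real polynomial of degree at most $q$ is symmetric, so it
raises or lowers the level by at most $q$. We truncate levels with a standard
cutoff; see \cite[Section~1.3]{Hor}.

\begin{lemma}\label{lem:cut}
There is a function $\chi(x)=\int_\re\kappa(u)e^{\iota ux}du$ with
$0\le\chi\le1$, $\chi(0)=1$ and $\chi(x)=0$ for $|x|\ge1$, such that
\[
\int|\kappa|(1+u^2)\,du\le C,\qquad
\int|\kappa||u|^jdu\le C(j-2)!\,(4L)^{j-2}\quad(2\le j\le q).
\]
\end{lemma}
\begin{proof}
Convolve the indicator of $[-\frac12,\frac12]$ with uniform densities on
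intervals $[-\ell,\ell]$. Use $\ell=1/12$ three times, and $\ell=1/(4kL)$ for
$k=1,\ldots,q$. These numbers sum to at most $1/2$. Each density has Fourier
transform of modulus at most $\min\{1,1/(\ell|u|)\}$. Hence
$|\kappa(u)|\le C(1+|u|)^{-4}\prod_{k\le j-2}(4kL/|u|)$ for $2\le j\le q+2$.
\end{proof}

\section{Transformation of the ambiguity gap}\label{sc:trans}

The loss is an affine function plus a positive combination of hinge functions.
So we first study $h_+$ for a single polynomial $h\in\re[\xi]_q$.

\subsection{Reformulation by resolvents}
Define
\[
e(s)=\min_{Q\in\cpx[\xi]_D}\|1-(h-\iota s)Q\|^2,\qquad
I(h)=\int_0^\infty e(s)\,ds .
\]
These quantities depend on $\nu$ only through $y^\nu$. The best constant $Q$
gives $e(s)\le\sd(h)^2/(\sd(h)^2+s^2)$. Therefore
\begin{equation}\label{eq:trivial}
e(s)\le1,\qquad I(h)\le\tfrac\pi2\sd(h).
\end{equation}
Approximation of resolvents is a classical test for determinacy \cite{PS}, and
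a classical way to bound quadrature errors \cite{GM}. The next lemma, which is
a form of Jensen's operator inequality for the square root, uses it to produce
SOS certificates.

\begin{lemma}\label{lem:res}
For every probability measure $\nu$ with finite moments up to order $d$,
\[
\inf\{\E w:\ w\in\Sigma_d,\ w-h\in\Sigma_d\}\le\E h_++I(h)/\pi .
\]
\end{lemma}
\begin{proof}
We claim that every linear functional $\mathscr L$ that is nonnegative on
$\Sigma_d$ satisfies
\begin{equation}\label{eq:jensen}
|\mathscr L(h)|\le\frac2\pi\int_0^\infty
\inf_{u\in\re[\xi]_D}\mathscr L\big((1-su)^2+h^2u^2\big)\,ds .
\end{equation}
The choices $u=0$ and $u=1/s$ show that the integral is finite.
Add $\epsilon$ times a standard Gaussian expectation to $\mathscr L$ and let
$\epsilon\downarrow0$. By dominated convergence, it suffices to treat the case
where $\mathscr L(uv)$ is an inner product on $\re[\xi]_{d/2}$.
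Multiplication by $h$ is then a symmetric map from $\re[\xi]_D$ into this space.
Extend it to a symmetric operator $P$ on the whole space. In this inner product,
\[
|\mathscr L(h)|=|\langle1,P1\rangle|\le\langle1,|P|1\rangle
=\frac2\pi\int_0^\infty\langle1,P^2(P^2+s^2)^{-1}1\rangle\,ds .
\]
The integrand is the minimum of $\mathscr L((1-su)^2+(Pu)^2)$ over
$u\in\re[\xi]_{d/2}$. Restricting $u$ to $\re[\xi]_D$ gives \eqref{eq:jensen}.

The minimization in the lemma is bounded below. It is strictly feasible, since
$\Sigma_d$ has interior points. By conic duality, its value is $\mathscr L_1(h)$
for some $\mathscr L_1,\mathscr L_2$ that are nonnegative on $\Sigma_d$ and
satisfy $\mathscr L_1+\mathscr L_2=\E$. Adding \eqref{eq:jensen} for these two
functionals, we get
\[
2\mathscr L_1(h)-\E h=\mathscr L_1(h)-\mathscr L_2(h)\le
\frac2\pi\int_0^\infty\inf_{u\in\re[\xi]_D}\E\big[(1-su)^2+h^2u^2\big]ds .
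\]
For $u=\operatorname{Im}Q$, completing the square gives
\begin{align*}
(1-su)^2+h^2u^2&=\frac{h^2}{h^2+s^2}
+(h^2+s^2)\Big(u-\operatorname{Im}\frac1{h-\iota s}\Big)^2\\
&\le\frac{h^2}{h^2+s^2}+|1-(h-\iota s)Q|^2 .
\end{align*}
Thus $2\mathscr L_1(h)-\E h\le\E|h|+2I(h)/\pi$.
\end{proof}

\subsection{Reduction to a commutator}
Since $I(ah)=aI(h)$ for $a>0$, we may assume $\sd(h)=1$. The mean of $h$ is
arbitrary. Let $D\ge1$ and $\delta=1/D$. For a positive function $\beta(\xi)$,
to be chosen later, put
\[
f_s=\frac1{h-\iota\max\{s,\beta\}},\qquad\text{so that}\quad |f_s|\le\frac1s .
\]
Let $R$ be multiplication by $h$, let
$R(\theta)=e^{\iota\theta N}Re^{-\iota\theta N}$, and define
\[
T_\theta(f)=\sup\big\{|\E[\bar f\,(R(\theta)-R)g]|:\
g\in\cpx[\xi]_{2D},\ \|g\|\le1\big\}.
\]

\begin{lemma}\label{lem:smooth}
Let $A\ge\sqrt q$ and $D\ge16L^2A^2$. Suppose a measurable function $\Xi$
satisfies, for all $s>0$ and $\theta\in\re$,
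\begin{equation}\label{eq:T}
T_\theta(f_s)\le|\theta|\,\Xi(s)+\frac1s\Big(q|\theta|\big(5+A|\theta|\sqrt D\big)
+\sum_{j=2}^q\frac{(A|\theta|\sqrt D)^j}{j!}\Big).
\end{equation}
Then
\[
I(h)\le C\Big(A^2\delta+\E\Big[\frac{\one_{\beta>\delta}\,\beta^3}{h^2+\beta^2}\Big]
+\delta^2\int_\delta^\infty\Xi(s)^2ds\Big).
\]
\end{lemma}
\begin{proof}
Take $Q=\chi(\delta N)f_s\in\cpx[\xi]_D$. Since $\chi(\delta N)1=1$,
\[
1-(h-\iota s)Q=-\iota\,\chi(\delta N)\big((\beta-s)_+f_s\big)
+[\chi(\delta N),R]f_s .
\]
The last term is a polynomial of degree at most $D+q\le2D$. So its norm can be
tested against $g\in\cpx[\xi]_{2D}$. The commutator is antisymmetric, and
\[
[\chi(\delta N),R]g=\int\kappa(u)\big(R(\delta u)-R\big)e^{\iota\delta uN}g\,du .
\]
Hence that norm is at most $\int|\kappa(u)|T_{\delta u}(f_s)du$.
We have $4LA\sqrt\delta\le1$. By Lemma~\ref{lem:cut}, the $j$th summand in
\eqref{eq:T} contributes at most $CA^2\delta/(j(j-1)s)$. The term before the
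sum contributes at most $Cq\delta/s$. Therefore
\[
e(s)^{1/2}\le\|(\beta-s)_+f_s\|+C\delta\,\Xi(s)+CA^2\delta/s .
\]
Square this inequality and integrate over $s\ge A^2\delta$.
For $s<A^2\delta$, use $e(s)\le1$.
\end{proof}

\section{Dimension-free bounds}\label{sc:bounds}

In this section, we verify \eqref{eq:T} under each assumption and then return
to the portfolio problem.

\subsection{Gaussian factors}

\begin{theorem}\label{thm:gauss}
Under Assumption~\ref{ass:gauss}, every $h\in\re[\xi]_q$ satisfies
$I(h)\le Cq\sd(h)/d$.
\end{theorem}
\begin{proof}
In suitable affine coordinates on its support, $\nu$ is standard Gaussian.
Then $N=-\Delta+\xi\cdot\nabla$. Let $\sd(h)=1$, and let $g$ be as in the
definition of $T_\theta$. The Hermite expansion gives, for $j\ge1$,
\[
\|Nh\|\le q,\qquad\|\nabla^jh\|\le q^{j/2},\qquad\|\nabla^jg\|\le(2D)^{j/2}.
\]
We use the Wick-type identity
\begin{equation}\label{eq:wick}
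R(\theta)g=\sum_{j=0}^q\frac{(-2\iota\sin\theta)^j}{j!}\,
(e^{\iota\theta N}\nabla^jh)\cdot\nabla^jg .
\end{equation}
To check it, let $F_u=\exp(u\cdot\xi-u\cdot u/2)$ and $\omega=e^{\iota\theta}$.
Then $e^{\iota\theta N}F_u=F_{\omega u}$ and $F_uF_v=e^{u\cdot v}F_{u+v}$. So
$e^{\iota\theta N}(F_ue^{-\iota\theta N}F_v)
=e^{(\bar\omega-\omega)u\cdot v}F_{\omega u}F_v$.
Comparing Taylor coefficients in $u,v$ gives \eqref{eq:wick}.

Choose $A=3\sqrt q$ and $\beta=(\delta|\nabla h|^2+\delta^2)^{1/2}$. Then
$D\ge16L^2A^2$ and
\begin{equation}\label{eq:gradb}
|\nabla h||\nabla\beta|\le\beta|\nabla^2h| .
\end{equation}
We estimate the contributions of \eqref{eq:wick} to $T_\theta(f_s)$.
The term $j=0$, minus $Rg$, contributes at most $q|\theta|/s$.
A term $j\ge2$ contributes at most $(A|\theta|\sqrt D)^j/(j!\,s)$.
For $j=1$, replacing $e^{\iota\theta N}\nabla h$ by $\nabla h$ costs at most
$q|\theta|\cdot A|\theta|\sqrt D/s$. Integration by parts and \eqref{eq:gradb}
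give
\[
|\E[\bar f_s\nabla h\cdot\nabla g]|\le\|f_sNh-\nabla h\cdot\nabla f_s\|
\le\big\||\nabla h|^2|f_s|^2\big\|+2q/s .
\]
So \eqref{eq:T} holds with $\Xi(s)=2\||\nabla h|^2|f_s|^2\|$. Moreover,
\[
\delta^2\int_0^\infty\Xi^2ds\le
4\,\E\Big[\frac{\beta^4}{h^2+\beta^2}\int_0^\infty\frac{ds}{\max\{s,\beta\}^2}\Big]
=8\,\E\frac{\beta^3}{h^2+\beta^2}.
\]
A second integration by parts gives
\[
\E\frac{\beta|\nabla h|^2}{h^2+\beta^2}
=\E\Big[(Nh)\arctan\frac h\beta\Big]
+\E\frac{h\,\nabla h\cdot\nabla\beta}{h^2+\beta^2}\le\frac{\pi+1}2\,q,
\]
again by \eqref{eq:gradb}. Hence $\E[\beta^3/(h^2+\beta^2)]\le Cq\delta$.
Since $D\ge d/4$, Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\subsection{Independent factors}
Suppose Assumption~\ref{ass:ind} holds and $\sd(h)=1$. Now $N$ need not be a
differential operator, and $h$ may have atoms. All functions below are
considered on $\prod_iS_i$. An \emph{$i$-fiber} is obtained by fixing every
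group except the $i$th. The symbols $\E_i$ and $\Var_i$ denote the mean and
variance on $i$-fibers.

We have $N=\sum_iN_i$, where $N_i$ is the level operator of $\nu_i$.
Choose a real orthonormal eigenbasis $\phi_{i,0}=1,\phi_{i,1},\ldots$ of each
$N_i$. The products $\phi_\alpha=\prod_i\phi_{i,\alpha_i}$ form an orthonormal
basis of $L^2(\nu)$. By \eqref{eq:K}, the squares of the $\phi_{i,k}$ of degrees
$1,\ldots,q$ sum to at most $K^2$ on $S_i$. So there are at most $K^2$ of them.
It also follows that a vector valued polynomial $u$ of degree at most $q$
satisfies, on each $i$-fiber,
\begin{equation}\label{eq:sup}
\max|u-\E_iu|\le K(\Var_iu)^{1/2},\qquad \max|u|\le(1+K)^2\,\E_i|u| .
\end{equation}
The second inequality follows from the first and from
$\E_i|u|^2\le\max|u|\cdot\E_i|u|$.

Write $h=\sum_\alpha c_\alpha\phi_\alpha$. For a multi-index $\gamma$ with
support $J$, put
\[
h_\gamma=\sum_{\alpha:\ \alpha|_J=\gamma|_J}c_\alpha\prod_{i\notin J}\phi_{i,\alpha_i}.
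\]
Each $\alpha$ that occurs in $h$ has at most $q$ nonzero entries. Thus
\begin{equation}\label{eq:count}
\sum_{|\supp\gamma|=j}\|h_\gamma\|^2\le q^j/j!\qquad(j\ge1).
\end{equation}
Define nonnegative functions $v_i$, $H_i$, $H$ by
\[
v_i^2=\Var_ih=\sum_{\supp\gamma=\{i\}}h_\gamma^2,\qquad
H_i^2=K^2\sum_{k\ne i}\ \sum_{\supp\gamma=\{i,k\}}h_\gamma^2,\qquad
H^2=\sum_iH_i^2 .
\]
Both $v_i$ and $H_i$ are constant on $i$-fibers. By \eqref{eq:K}, along an
$i$-fiber $h$ varies by at most $Kv_i$, and the vector $v=(v_k)_k$ varies by at
most $H_i$. By \eqref{eq:count}, $\E H^2\le q^2K^2$.

\begin{lemma}\label{lem:comm}
Suppose $\|\sum_iv_iY_i\|\le\Psi(s)$ for all functions $Y_i$ with
$\E_i|Y_i|^2\le\Var_if_s$. Then \eqref{eq:T} holds with $A=3q^{3/2}K^2$ and
$\Xi=4qK\Psi$.
\end{lemma}
\begin{proof}
For a real polynomial $u$ of degree at most $q$ in the $i$th group, define an
operator on $L^2(\nu_i)$ by
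\[
U[u]g=e^{\iota\theta N_i}\big(u\,e^{-\iota\theta N_i}g\big)
-\big(e^{-\iota\theta N_i}u\big)g .
\]
It is linear in $u$ and vanishes for constant $u$. Taking $u=\phi_{i,k}$ shows
that $\E_iU[u]g=0$. As a function of $\theta$, it is a trigonometric polynomial
of degree at most $q$ that vanishes at $\theta=0$. By \eqref{eq:sup}, its norm
is at most $2K\sd(u)$. Bernstein's inequality therefore gives
\begin{equation}\label{eq:U}
\|U[u]\|\le2qK|\theta|\sd(u).
\end{equation}
Put $U_\gamma=\prod_{i\in\supp\gamma}U[\phi_{i,\gamma_i}]$. Conjugating each
factor of each $\phi_\alpha$ and expanding the products, we obtain
\begin{equation}\label{eq:expand}
R(\theta)f_s=\sum_\gamma U_\gamma\big((e^{-\iota\theta N}h_\gamma)f_s\big).
\end{equation}
The operator $R(\theta)$ is bounded and self-adjoint. So
$T_\theta(f_s)=\|\Pi(R(\theta)-R)f_s\|$, where $\Pi$ is the projection onto
$\cpx[\xi]_{2D}$.

Let $g_J$ be the sum of the terms of \eqref{eq:expand} with $\supp\gamma=J$.
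It has at most $K^{2|J|}$ terms, and $\E_ig_J=0$ for $i\in J$. Hence a basis
function $\phi_\alpha$ can occur in $g_J$ only if $J\subseteq\supp\alpha$.
If $\phi_\alpha$ has level at most $2D$, there are at most $(2D)^j/j!$ such
sets of size $j$. The Cauchy--Schwarz inequality, \eqref{eq:count} and
\eqref{eq:U} give, for $j\ge1$,
\[
\Big\|\Pi\sum_{|J|=j}g_J\Big\|\le
\Big(\frac{(2D)^j}{j!}\sum_{|J|=j}\|g_J\|^2\Big)^{1/2}
\le\frac{(A|\theta|\sqrt D)^j}{j!\,s}.
\]
We use this for $j\ge2$. The term $j=0$, minus $Rf_s$, has norm at most
$q|\theta|/s$. For $j=1$, the same estimate shows that replacing
$e^{-\iota\theta N}h_\gamma$ by $h_\gamma$ costs at most
$q|\theta|\cdot A|\theta|\sqrt D/s$.

What remains is $\sum_iU_if_s$, where $U_i$ acts on each $i$-fiber as $U[h]$.
We have $U_i1=(e^{\iota\theta N_i}-e^{-\iota\theta N_i})h$. Therefore
$\|f_s\sum_iU_i1\|\le2q|\theta|/s$ and $|U_i1|\le2qK|\theta|v_i$.
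The function $U_if_s-f_sU_i1$ does not change when $\E_if_s$ is subtracted from
$f_s$. By \eqref{eq:U}, it equals $4qK|\theta|v_iY_i$ for some $Y_i$ with
$\E_i|Y_i|^2\le\Var_if_s$. This proves \eqref{eq:T}.
\end{proof}

We now choose $\beta$. For $u>0$, define the functions of $\xi$
\[
\Lambda(u)=\delta\sum_k\frac{v_k^2}{u+v_k},\qquad
\beta=\max\big\{\delta,\ \inf\{u>0:\Lambda(u)\le u\}\big\},\qquad
\zeta=\max\{|h|,\beta\}.
\]
The infimum is the Luxemburg norm of $v$ for the convex function
$\delta x^2/(1+x)$. It is about $\sqrt\delta|v|$ when many groups have small
influence, and about $\delta\sum_kv_k$ when a few groups dominate. This type of
norm is familiar from Rademacher sums \cite{MS}. It is at most
$\sqrt\delta|v|$, so $\beta$ varies by at most $\sqrt\delta H_i$ along an
$i$-fiber. Also, $\Lambda(u)$ is nonincreasing and $u\Lambda(u)$ is
nondecreasing. Finally, $\Lambda(\beta)\le\beta$, with equality if
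$\beta>\delta$.

The next lemma is a weighted version, for polynomials, of the
Kolmogorov--Rogozin inequality \cite{Es}. Testing an exchangeable pair against
a bounded monotone function is a device from Stein's method \cite{SS}.

\begin{lemma}\label{lem:ball}
It holds that $\E\big[\Lambda(\zeta)(\beta/\zeta)^{1/2}\big]\le Cq^2K^3\delta$.
\end{lemma}
\begin{proof}
Fix $M\ge1$ and let $\rho=\max\{M\beta,M^2\delta\}$. For given $i$, a prime
denotes the value after the $i$th group is resampled independently, and
$\Delta F=F'-F$. Put
\[
\omega=(h,\rho)\in\re^2,\qquad \mathbf n=\frac{\omega}{|\omega|},\qquad
P_i=(|\omega|+|\omega'|)|\Delta\mathbf n|^2,\qquad
Q_i=\frac{(\Delta\rho)^2}{\rho+\rho'} .
\]
Since $|\Delta\rho|\le M\sqrt\delta H_i$ and $\rho\ge M^2\delta$, we have
$Q_i\le H_i^2$. The identity $\Delta\omega\cdot\Delta\mathbf n=P_i/2$ and the
inequality $|\Delta\rho\,\Delta\mathbf n_2|\le P_i/4+Q_i$ give
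$P_i\le4\Delta h\,\Delta\mathbf n_1+4Q_i$. By exchangeability,
\[
\sum_i\E[\Delta h\,\Delta\mathbf n_1]
=2\,\E\Big[\mathbf n_1\sum_i(h-\E_ih)\Big]\le2q .
\]
Hence $\sum_i\E[P_i+Q_i]\le Cq^2K^2$.

We claim that, whenever $|h|\le\rho$,
\begin{equation}\label{eq:jump}
\frac{(\Delta h)^2}{\rho+|\Delta h|}\le12(P_i+Q_i).
\end{equation}
If $|\Delta\rho|\ge|\Delta h|/2$, this follows from
$Q_i\ge(\Delta\rho)^2/(2\rho+|\Delta\rho|)$. Otherwise
\[
|\Delta\mathbf n|\ge|\det(\mathbf n,\mathbf n')|
=\frac{|h\Delta\rho-\rho\Delta h|}{|\omega||\omega'|}
\ge\frac{|\Delta h|}{2\sqrt2\,|\omega'|},\qquad
|\omega'|\le\tfrac32(\rho+|\Delta h|),
\]
and \eqref{eq:jump} follows again. Given $\xi$, the left side of
\eqref{eq:jump} has conditional mean at least $v_i^2/(\rho+Kv_i)$.
Summing over $i$, we get
\begin{equation}\label{eq:ball}
\E\big[\Lambda(\rho)\one_{|h|\le\rho}\big]\le Cq^2K^3\delta .
\end{equation}
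At a given point, take the smallest $M\in\{1,2,4,\ldots\}$ for which
$\rho\ge\zeta$. Then $\rho\le4\zeta$ and $M\beta\le2\zeta$. So
$\Lambda(\zeta)(\beta/\zeta)^{1/2}\le6M^{-1/2}\Lambda(\rho)\one_{|h|\le\rho}$.
Now sum \eqref{eq:ball} over $M=1,2,4,\ldots$ with weights $M^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:sum}
The hypothesis of Lemma~\ref{lem:comm} holds for a measurable function $\Psi$
with $\delta^2\int_\delta^\infty\Psi^2ds\le Cq^2K^5\delta$.
\end{lemma}
\begin{proof}
We only know the fiber norms of the $Y_i$. So we need a Cauchy--Schwarz
inequality whose $i$th weight is essentially constant on $i$-fibers.
Let $\beta_i$ be the minimum of $\beta$ on the $i$-fiber. At each point, split
the indices into three classes:
\begin{gather*}
J_1=\{i:v_i\le\beta_i\},\qquad
J_2=\{i\notin J_1:\delta H_i^2\le v_i\beta_i\},\\
J_3=\{i\notin J_1:\delta H_i^2>v_i\beta_i\}.
\end{gather*}
The class of $i$ is constant on $i$-fibers. For the first class,
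\begin{equation}\label{eq:J1}
\delta\sum_{i\in J_1}v_i^2\le2\beta\Lambda(\beta)\le2\beta^2 .
\end{equation}
The map $x\mapsto x\sqrt{u/(u+x)}$ is $1$-Lipschitz for $x\ge0$. So, for fixed
$u$, the function $\sqrt{u\Lambda(u)}$ varies by at most $\sqrt\delta H_i$ along
an $i$-fiber. Let $i\notin J_1$. At the point of the fiber where
$\beta=\beta_i$, we have $\Lambda(v_i)\le\beta_i$. Therefore, on the whole fiber,
\begin{equation}\label{eq:large}
\delta\sum_{k:\,v_k\ge v_i}v_k\le2\Lambda(v_i)\le4\beta_i+4\delta H_i^2/v_i .
\end{equation}

Given $b>0$, apply \eqref{eq:large} to the index with the smallest $v_i$ in the
set $\{i\in J_2:\beta_i\le b\}$. It shows that the sum of $\delta v_i$ over this
set is at most $8b$. Put
\[
W(b)=b^{1/2}s^{1/2}+b^{3/2}s^{-1/2}.
\]
This function is increasing, and $W(b)\ge2b$. Grouping the indices by
$2^ks<\beta_i\le2^{k+1}s$, we get
\begin{equation}\label{eq:J2}
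\sum_{i\in J_2}\frac{\delta v_i}{W(\beta_i)}
\le\sum_{k\in\mathbb Z}\frac{16}{2^{k/2}+2^{-k/2}}\le C .
\end{equation}
For the third class, \eqref{eq:large} gives
\begin{equation}\label{eq:J3}
\Big(\sum_{i\in J_3}v_i\Big)^2\le2\sum_{i\in J_3}v_i\sum_{k:\,v_k\ge v_i}v_k\le16H^2 .
\end{equation}

Apply the Cauchy--Schwarz inequality in each class. By \eqref{eq:J1},
\eqref{eq:J2}, \eqref{eq:J3} and $\beta^2\le2\beta_i^2+2\delta H_i^2$,
\begin{align*}
\delta^2\Big|\sum_iv_iY_i\Big|^2
&\le C\delta\sum_i\big(W(\beta_i)(v_i+\beta_i)+\delta H_i^2\big)|Y_i|^2\\
&\quad+C\delta^2H\sum_{i\in J_3}v_i|Y_i|^2 .
\end{align*}
The function $H$ is the norm of a vector valued polynomial, so
$H\le(1+K)^2\E_iH$ by \eqref{eq:sup}. Also $\E_i|Y_i|^2\le s^{-2}$. Hence the
last term has mean at most
$CK^2\delta^2s^{-2}\E[H\sum_{i\in J_3}v_i]$. Using \eqref{eq:J3} again,
\begin{equation}\label{eq:Psi}
\delta^2\Big\|\sum_iv_iY_i\Big\|^2\le
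C\delta\sum_i\E\big[W(\beta_i)(v_i+\beta_i)\Var_if_s\big]
+\frac{Cq^2K^4\delta^2}{s^2}.
\end{equation}
Define $\delta^2\Psi(s)^2$ to be the right side.

It remains to integrate over $s$. Let $z=1/f_s$, so that
$|z|\ge\max\{\zeta,s\}$. Along an $i$-fiber, $z$ varies by at most
$o_i=Kv_i+\sqrt\delta H_i$. If $z,z'$ are two values on the fiber with
$|z|\le|z'|$, then
\[
\Big|\frac1z-\frac1{z'}\Big|\le\frac1{|z|}\min\Big\{2,\frac{o_i}{|z|}\Big\}
\le\frac{3o_i}{|z|(o_i+|z|)} .
\]
By symmetry, $\Var_if_s$ is at most the fiber mean of the square of the last
expression. Since $\beta_i\le\beta$ and $v_i+\beta_i\le o_i+|z|$, the first term
on the right of \eqref{eq:Psi} is at most
\[
C\,\E\Big[\frac{W(\beta)}{\max\{\zeta,s\}^2}\cdot
\delta\sum_i\frac{o_i^2}{o_i+\zeta}\Big].
\]
Direct integration and $\zeta\ge\beta\ge\delta$ give
\[
\int_0^\infty\frac{W(\beta)\,ds}{\max\{\zeta,s\}^2}\le6\Big(\frac\beta\zeta\Big)^{1/2},
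\qquad
\delta\sum_i\frac{o_i^2}{o_i+\zeta}\le2K^2\Lambda(\zeta)+2\delta H^2 .
\]
The claim now follows from Lemma~\ref{lem:ball}.
\end{proof}

\begin{theorem}\label{thm:ind}
Under Assumption~\ref{ass:ind}, for every even $d\ge2q$ and every
$h\in\re[\xi]_q$, we have $I(h)\le Cq^4K^7\sd(h)/d$.
\end{theorem}
\begin{proof}
If $d<600q^4K^4$ or $\sd(h)=0$, use \eqref{eq:trivial}. Otherwise let
$\sd(h)=1$ and $A=3q^{3/2}K^2$. Since $L^2\le2q$, we have $D\ge16L^2A^2$ and
$D\ge d/4$. Where $\beta>\delta$, it holds that
$\beta^2=\beta\Lambda(\beta)\le\zeta\Lambda(\zeta)$. Thus
\[
\frac{\one_{\beta>\delta}\,\beta^3}{h^2+\beta^2}
\le\Lambda(\zeta)\frac\beta\zeta\le\Lambda(\zeta)\Big(\frac\beta\zeta\Big)^{1/2}.
\]
Lemmas~\ref{lem:smooth} and \ref{lem:comm}--\ref{lem:sum} now give
$I(h)\le C(q^3K^4+q^2K^3+q^4K^7)\delta$.
\end{proof}

\subsection{The portfolio problem}
Let $\varepsilon_d=Cq^4K^7/d$ under Assumption~\ref{ass:ind}, and
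$\varepsilon_d=Cq/d$ under Assumption~\ref{ass:gauss}. The constants are those
of Theorems~\ref{thm:ind} and \ref{thm:gauss}.

\begin{theorem}\label{thm:main}
Let $d\ge2q$ be even, and suppose Assumption~\ref{ass:ind} or
Assumption~\ref{ass:gauss} holds.

(i) If a probability measure $\mu$ has the same moments as $\nu$ up to order
$d$, then every $h\in\re[\xi]_q$ satisfies
\[
\sup_{\tau\in\re}\big|\E_\mu(h-\tau)_+-\E_\nu(h-\tau)_+\big|\le\varepsilon_d\sd(h).
\]

(ii) Let $\sigma>0$ and $\sd(r_i)\le\sigma$ for all $i$. Suppose
$\supp\nu\subseteq S$, $y^\nu\in\mc B$, and for some $\eta\in[0,1]$,
\begin{equation}\label{eq:eta}
(1-\eta)M[y^\nu]\preceq M[y]\preceq(1+\eta)M[y^\nu]\qquad(\forall y\in\mc B).
\end{equation}
Put $\Gamma=2a_m\sigma(\varepsilon_d+\eta)$. Then, for every $\lambda$,
\[
t_\nu(\lambda)\le t_{\rm dro}(\lambda)\le t_{\rm sos}(\lambda)\le t_\nu(\lambda-\Gamma).
\]
If $a_1>0$, the last value is at most $t_\nu(\lambda)+\Gamma/a_1$.
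\end{theorem}
\begin{proof}
(i) Apply Lemma~\ref{lem:res} to $h-\tau$. Every feasible $w$ majorizes
$(h-\tau)_+$, so $\E_\mu(h-\tau)_+\le\E_\nu(h-\tau)_++I(h-\tau)/\pi$.
The number $I(h-\tau)$ is the same for $\mu$ and $\nu$, so their roles can be
exchanged. It is at most $\varepsilon_d\sd(h)$.

(ii) The first inequality holds because $\nu\in\mc M$, and the second was noted
after \eqref{eq:sos}. For the third, let $x\in X$ and $Z=-x^\top r-t$ satisfy
$\E\,l(Z)\le\lambda-\Gamma$. Then $\sd(Z)\le\sigma$. Let
$\tau_1<\cdots<\tau_{m-1}$ be the kinks of $l$, and put $h_j=Z-\tau_j$.
By Lemma~\ref{lem:res}, there are polynomials $w_j$ with
\[
w_j\in\Sigma_d,\qquad w_j-h_j\in\Sigma_d,\qquad
\E w_j\le\E(h_j)_++\varepsilon_d\sigma .
\]
Define $w=a_1Z+b_1+\sum_{j<m}(a_{j+1}-a_j)w_j$. For each $k$,
\[
w-a_kZ-b_k=\sum_{j<k}(a_{j+1}-a_j)(w_j-h_j)+\sum_{k\le j<m}(a_{j+1}-a_j)w_j\in\Sigma_d .
\]

Let $y\in\mc B$. By \eqref{eq:eta} and $y_0=1$, we have
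$|\langle Z,y-y^\nu\rangle|\le\eta\sigma$. Also
$\langle u,y-y^\nu\rangle\le\eta\E u$ for all $u\in\Sigma_d$.
One of $\E(h_j)_+$ and $\E(-h_j)_+$ is at most $\sigma/2$. So one of the SOS
polynomials $w_j$ and $w_j-h_j$ has mean at most $(1/2+\varepsilon_d)\sigma$.
In either case,
\[
\langle w_j,y\rangle\le\E w_j+\eta(3/2+\varepsilon_d)\sigma
\le\E(h_j)_++2\sigma(\varepsilon_d+\eta).
\]
Hence $\langle w,y\rangle\le\E\,l(Z)+\Gamma\le\lambda$, and $(t,x,w)$ is feasible
for \eqref{eq:sos}. Finally, if $a_1>0$, increasing $t$ by $\Gamma/a_1$ lowers the
expected loss by at least $\Gamma$.
\end{proof}

We add three remarks. First, every feasible $(t,x)$ of \eqref{eq:sos} is feasible
for the true problem. So, for $a_1>0$, an optimizer of \eqref{eq:sos} has true
shortfall risk within $\Gamma/a_1$ of the best possible.
Second, a convex Lipschitz function has a second derivative of finite mass.
So (i) extends to all such losses, with an extra factor of twice the Lipschitz
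constant. For example, $d$-wise independent signs preserve $\E|h|$ up to
$Cq^4\sd(h)/d$.
Third, if $M[y^\nu]$ is nonsingular, a box of moment bounds as in \cite{YYZ}
satisfies \eqref{eq:eta} with $\eta\to0$ as it shrinks to $y^\nu$.
We do not claim that the sample size needed for a given $\eta$ is independent
of $p$.

\section{Lower bounds and examples}\label{sc:ex}

For a random vector $Y$, let $\dist_d(F;Y)$ be the minimum of $\E|F(Y)-P(Y)|$
over real polynomials $P$ of degree at most $d$. Let $\deg h\le d$. By the
Hahn--Banach theorem, there is a function $\vartheta$ with $|\vartheta|\le1$,
orthogonal to $\re[\xi]_d$, such that $\E[\vartheta|h|]=\dist_d(|h|;\xi)$.
The probability measure $\mu=(1+\vartheta)\nu$ has moment vector $y^\nu$, and
\begin{equation}\label{eq:HB}
\E_\mu h_+-\E_\nu h_+=\tfrac12\dist_d(|h|;\xi).
\end{equation}

We also need a limit statement. Suppose $Y_p\to Y$ in law, each moment of $Y_p$
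is bounded in $p$, and $Y$ has a density. For continuous $F$ of polynomial
growth,
\begin{equation}\label{eq:limit}
\liminf_{p\to\infty}\dist_d(F;Y_p)\ge\dist_d(F;Y).
\end{equation}
Indeed, the seminorms $(a,P)\mapsto\E|aF(Y_p)-P(Y_p)|$ converge pointwise on a
finite dimensional space, hence locally uniformly. The limit is a norm on the
subspace $a=0$, so the minimizing polynomials stay bounded.

\begin{theorem}\label{thm:lower}
Let $1\le q\le d$. Let the factors be i.i.d., with a nondegenerate law that is
Gaussian or compactly supported. For all sufficiently large $p$ (for all $p$ in
the Gaussian case), there are $h\in\re[\xi]_q$ with $\sd(h)=1$ and a measure
$\mu\le2\nu$ with moment vector $y^\nu$ such that
\[
\E_\mu h_+-\E_\nu h_+\ge cq/d .
\]
Consequently, $t_{\rm dro}(\lambda)-t_\nu(\lambda)\ge cq/(2d)$ for the single
return $r_1=-h$, the loss $l(Z)=\max\{Z,2Z\}$, the level $\lambda=\E\,l(h)$,
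$S=\supp\nu$ and $\mc B=\{y^\nu\}$.
\end{theorem}
\begin{proof}
We start with one standard Gaussian variable $G$, with density $\varphi$.
There is a polynomial $h$ of degree at most $q$ with $\|h\|\le1$ such that
$F=h\varphi$ has two properties. First, $|F''|\le Cq$ on $\re$. Second, $F$ has
at least $c\sqrt q$ zeros $x_k\in[-1,1]$, at mutual distances at least
$c/\sqrt q$, with $|F'(x_k)|\ge c\sqrt q$.

For bounded $q$, take $h(x)=x$. For large $q$, put $\omega=\sqrt q/2$ and let
$h$ be the projection of $\sin\omega x$ onto the levels $0,\ldots,q$.
The squared norms of the levels of $e^{\iota\omega x}$ are the Poisson
probabilities with mean $\omega^2$. So $u=\sin\omega x-h$ satisfies
$\|(N+3)^{3/2}u\|\to0$ as $q\to\infty$. For Hermite polynomials,
$(\mathrm{He}_j\varphi)'=-\mathrm{He}_{j+1}\varphi$. Thus the first three
derivatives of $u\varphi$ tend to zero in $L^1(\re)$. It follows that
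$F-\varphi\sin\omega x\to0$ in $C^2(\re)$, which gives both properties.

Let $\psi\neq0$ be a real even Schwartz function whose Fourier transform is
nonnegative and supported in $1\le|u|\le2$. Then $\int|y|\psi(y)dy\ne0$, since
it is a nonzero multiple of $\int\hat\psi(u)u^{-2}du$.
Put $\psi_\Omega(y)=\Omega\psi(\Omega y)$, where $\Omega=C_1\sqrt d$ and $C_1$ is
a large absolute constant. The constants $C,c$ in this paragraph and the next do
not depend on $C_1$. By Taylor's theorem, $|F(y)|$ differs from
$|F'(x_k)||y-x_k|$ by at most $Cq(y-x_k)^2$. Hence
\[
\big|(|F|*\psi_\Omega)(x)\big|\ge c\sqrt q/\Omega-Cq/\Omega^2
\qquad\text{for }|x-x_k|\le c/\Omega .
\]
For large $C_1$, the first term dominates and these intervals are disjoint. So
\begin{equation}\label{eq:high}
\int_{-2}^2\big||F|*\psi_\Omega\big|\,dx\ge cq/\Omega^2 .
\end{equation}

Let $P$ attain $\dist_d(|h|;G)$. Then $\E|P|\le2$. Hypercontractivity
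\cite[Chapter~5]{Jan} gives $(\E P^4)^{1/4}\le3^{d/2}\|P\|$, so
$\|P\|\le2\cdot3^d$ by H\"older's inequality. A Poisson variable with mean $u^2$
is at most $d$ with probability at most $2^de^{-u^2/2}$. Therefore
$|\E[P(G)e^{\iota uG}]|\le2\cdot5^de^{-u^2/4}$, and
\[
\sup|(P\varphi)*\psi_\Omega|\le C\Omega\,5^de^{-\Omega^2/4}.
\]
For large $C_1$, this is less than one eighth of the right side of
\eqref{eq:high}. Young's inequality now gives $\dist_d(|h|;G)\ge cq/\Omega^2$.
By \eqref{eq:HB} and rescaling, the Gaussian case follows.

For a compactly supported law, let $\phi_1,\ldots,\phi_J$ be its nonconstant
orthonormal polynomials of degree at most $d$, with $\deg\phi_1=1$. Let $Y_p$
have entries $Y_{p,j}=p^{-1/2}\sum_i\phi_j(\xi_i)$, and put $h_p=h(Y_{p,1})$.
By averaging over permutations, a best approximation of $|h_p|$ can be chosen
symmetric. It is then a polynomial of degree at most $d$ in the first $d$ power
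sums, hence in $Y_p$. The vector $Y_p$ converges to a standard Gaussian vector,
with bounded moments. Apply \eqref{eq:limit} and integrate out all Gaussian
coordinates but the first. This gives
$\liminf_p\dist_d(|h_p|;\xi)\ge\dist_d(|h|;G)$.
Since $\sd(h_p)\to\sd(h)\le1$, the first claim follows from \eqref{eq:HB}.

For the last claim, note that $t_\nu(\lambda)=0$ and
$\E_\mu l(h-t)\ge\lambda+cq/d-2t_+$.
\end{proof}

The first example compares \eqref{eq:dro} with the model that constrains the
moments of the returns. It uses Berg's observation \cite{Berg} that the cube of
a normal variable is indeterminate.

\begin{example}\label{ex:return}
Consider one standard Gaussian factor $G$ and the return $r_1=-G^3$. Let
$\vartheta=\cos(\sqrt3G^2/2+\pi/3)$. For $a\ge0$, a Gamma integral gives
\[
\E[|G|^a\vartheta]=2^{-(a+1)/2}\cos\Big(\frac{\pi(a+3)}6\Big)\E|G|^a .
\]
This vanishes for $a=0,6,12,\ldots$, and it equals $-\E|G|^3/4$ for $a=3$.
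Since $\vartheta$ is even, the return has the same moments of \emph{all} orders
under $\nu$ and under $\mu=(1-\vartheta)\nu$. But
\[
\E_\mu(G^3)_+=\tfrac54\,\E_\nu(G^3)_+ .
\]
Take the loss and the level of Theorem~\ref{thm:lower} with $h=G^3$. With return
moments, the ambiguity gap is at least $\E(G^3)_+/8$ for every $d$. With factor
moments, it is $O(1/d)$ by Theorem~\ref{thm:main}.
\end{example}

The second example shows that independence cannot be dropped from
Assumption~\ref{ass:ind}.

\begin{example}\label{ex:dep}
Let $V_p$ be the point of $\{-p,-p+2,\ldots,p\}$ nearest to $\sqrt p\,G^3$.
Given $V_p$, let $\xi$ be uniform among the sign vectors with sum $V_p$.
Each factor is a symmetric sign, so \eqref{eq:K} holds with $K=2$.
The polynomial $h=p^{-1/2}\sum_i\xi_i$ is linear, and $\sd(h)\to\sqrt{15}$.
For $P\in\re[\xi]_d$, the conditional mean $\E[P\mid V_p]$ is a polynomial of
degree at most $d$ in $V_p$, by symmetrization \cite{MP}.
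Jensen's inequality, \eqref{eq:limit} and Example~\ref{ex:return} give
\[
\liminf_{p\to\infty}\dist_d(|h|;\xi)\ge\dist_d(|\cdot|;G^3)\ge\tfrac14\E|G|^3
\qquad\text{for every }d .
\]
By \eqref{eq:HB}, no bound on the gap that is uniform in $p$ can tend to zero.
\end{example}

\section{Conclusions}\label{sc:con}
We bounded the ambiguity gap of the shortfall risk portfolio model with
polynomial returns, exact factor moments and a loss with positive slopes.
For independent compactly supported groups of factors with fixed $q$ and $K$,
the gap is $O(\sigma/d)$ uniformly in the numbers of factors and assets, and
this rate is optimal. For Gaussian factors and $d\ge300q(1+\log q)^2$, its worst
case order is $q\sigma/d$. In both cases, a single semidefinite program with
matrices of size $\binom{p+d/2}{d/2}$ attains the bound, whether or not the
hierarchy has finite convergence.

Two questions remain open. We do not know whether $q^4$ can be lowered to $q$
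for independent factors. We also do not know whether the Gaussian bound holds
in the range $2q\le d<300q(1+\log q)^2$.

\begin{thebibliography}{99}

\bibitem{Berg}
C.~Berg, The cube of a normal distribution is indeterminate,
\emph{Ann. Probab.} 16 (1988), 910--913.

\bibitem{CRZ}
A.~Cristi, M.~Russo and J.~Zhang, Moment ambiguity and the limits of robust
stochastic optimization, arXiv:2609.31090.

\bibitem{DY}
E.~Delage and Y.~Ye, Distributionally robust optimization under moment
uncertainty with application to data-driven problems,
\emph{Oper. Res.} 58 (2010), 595--612.

\bibitem{DGJSV}
I.~Diakonikolas, P.~Gopalan, R.~Jaiswal, R.~Servedio and E.~Viola,
Bounded independence fools halfspaces,
\emph{SIAM J. Comput.} 39 (2010), 3441--3462.

\bibitem{DKN}
I.~Diakonikolas, D.~Kane and J.~Nelson, Bounded independence fools degree-2
threshold functions, \emph{Proc. FOCS} (2010), 11--20.

\bibitem{Es}
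C.~G.~Esseen, On the concentration function of a sum of independent random
variables, \emph{Z. Wahrsch. Verw. Gebiete} 9 (1968), 290--308.

\bibitem{FS}
H.~F\"ollmer and A.~Schied, Convex measures of risk and trading constraints,
\emph{Finance Stoch.} 6 (2002), 429--447.

\bibitem{GM}
G.~Golub and G.~Meurant, \emph{Matrices, Moments and Quadrature with
Applications}, Princeton University Press, 2010.

\bibitem{Hor}
L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I},
Springer, 1983.

\bibitem{Jan}
S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Kane}
D.~Kane, $k$-independent Gaussians fool polynomial threshold functions,
arXiv:1012.1614.

\bibitem{KSW}
D.~Kuhn, S.~Shafiee and W.~Wiesemann, Distributionally robust optimization,
arXiv:2411.02549.

\bibitem{MP}
M.~Minsky and S.~Papert, \emph{Perceptrons}, MIT Press, 1969.

\bibitem{MS}
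S.~Montgomery-Smith, The distribution of Rademacher sums,
\emph{Proc. Amer. Math. Soc.} 109 (1990), 517--522.

\bibitem{NYZZ}
J.~Nie, L.~Yang, S.~Zhong and G.~Zhou, Distributionally robust optimization
with moment ambiguity sets, arXiv:2103.12315.

\bibitem{PS}
M.~Putinar and K.~Schm\"udgen, Multivariate determinateness, arXiv:0810.0840.

\bibitem{SS}
Q.-M.~Shao and Z.-G.~Su, The Berry--Esseen bound for character ratios,
\emph{Proc. Amer. Math. Soc.} 134 (2006), 2153--2159.

\bibitem{STW}
L.~Slot, S.~Tiegel and M.~Wiedmer, Testably learning polynomial threshold
functions, arXiv:2406.06106.

\bibitem{YYZ}
Y.~Yang, L.~Yang and S.~Zhong, Distributionally robust shortfall risk portfolio
model with moment ambiguity sets, arXiv:2606.05996.

\bibitem{SLC}
\emph{Gaussian-rate polynomial approximation for strongly log-concave measures},
preprint, arXiv:2612.44755.

\bibitem{PTF}
\emph{Near-optimal independence for fooling Gaussian PTFs},
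preprint, arXiv:2612.47788.

\end{thebibliography}

\end{document}
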